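# Coherent Value Priors: A Three-Action Threshold for Model-Free Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian reinforcement learning, value priors, coherence.

## Summary

Conservative value priors give the action-values of every policy the same Gaussian prior and compare policies by posterior mean. These action-values are all functions of one unknown environment. We ask whether any belief about the environment produces such priors, exactly or approximately, and answer both questions for finite state-action spaces.

## Contribution(s)

1. We show that a value prior with a density can be shared by all policies only in a contextual bandit. Gaussian priors that vary with the policy are possible only if the dynamics are known.
   **Context:** The first result uses deterministic policies and the second uses stochastic ones. Both allow arbitrary dependence between rewards and transitions.
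2. We show that beliefs over large non-terminating environments can approximate the independent Gaussian value prior in total variation if and only if there are at most three actions.
   **Context:** This is the tabular prior of Valdettaro, Li & Faisal. The number of actions and the discount are fixed as the state space grows.
3. We determine the smallest asymptotic Kullback-Leibler error up to an additive logarithm, and exactly how much uncertainty in the prior mean removes it.
   **Context:** The lower bounds cover all beliefs over non-terminating environments. The upper bounds come from explicit constructions.

## Abstract

We call a family of value priors, one per policy, coherent if a single prior over Markov decision processes induces all of them. Exact coherence forces a bandit when the policies share a prior with a density, and forces known dynamics when their priors are Gaussian. Approximate coherence has a threshold. With $m$ actions, discount $\gamma$ and a growing number of states, the independent Gaussian prior is asymptotically coherent in non-terminating environments if and only if $m\le3$. For $m\ge4$, the smallest Kullback-Leibler error is $(m-3)\gamma^2/\bigl(2(1-\gamma)^2\bigr)$ up to an additive logarithm. The threshold comes from the same Gaussian integral as Stein's paradox.

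## 1 Introduction

Valdettaro, Li & Faisal propose conservative value priors (CVPs) for offline reinforcement learning (RL), extending Valdettaro & Faisal (2024). They place a Gaussian prior with a low mean on $Q^\pi$, condition on the data, and maximise the posterior expected value over $\pi$. In their exact-inference method the prior stays fixed while the policy changes, and the maximisation is justified by Bayesian decision theory.

That justification presumes one probability model in which all policies are compared. For a single policy this costs nothing: draw $Q^\pi$ from any distribution, choose any transitions, and solve the Bellman equation for the rewards. The same works for a prior on the optimal values $Q^*$. But a CVP prescribes the distributions of exponentially many value functions, and one random environment must produce all of them. *Is there a Bayesian who holds these beliefs?*

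Outside of bandits, the exact answer is no. One might expect the discrepancy to become invisible in large state spaces, where any one state has little influence. We show that this can be arranged with two or three actions and is impossible with four or more. The obstruction concerns the prior mean, which is the parameter that carries conservatism. With four actions, a Bayesian cannot be as certain about the average value of every policy as the independent prior requires.

Section 4 treats exact coherence and Section 5 treats approximate coherence. All proofs are in the appendices.

## 2 Related Work

**Bayesian inference over values.** Gaussian process priors on values are used by Engel et al. (2005). The closest work in motivation is Jorge et al. (2020). They note that the assumptions such methods make about the environment are hard to interpret, and they argue for joint inference over environments and values. Fellows et al. (2021; 2024) examine what model-free posteriors describe and when the resulting policies are Bayes-optimal. Van der Vaart et al. (2025) study misspecified priors and likelihoods, and Ho et al. (2026) construct posteriors for $Q^*$. To our knowledge, none of this work decides whether prescribed priors for different policies can coexist, or measures how far they are from doing so.

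**Values and world models.** Letcher et al. (2026) give conditions under which action-values for known rewards identify the transitions. They also show that the values of all policies need not suffice. Our Theorem 2 is a distributional statement: Gaussian beliefs about values leave no uncertainty about transitions.

**Tools.** Changing a policy at one state moves its values monotonically along a line (Dadashi et al., 2019). The bijection between policies and rank vectors in Lemma 6 is a known property of unique sink orientations (Szabó & Welzl, 2001; Gärtner et al., 2008); see Hollanders et al. (2016) for the link to policy iteration. We include short proofs of the forms we need. Our sharp lower bound uses the vector field of James & Stein (1961) as a test statistic.

## 3 Problem Setting and Probabilistic Model

**Setting and notation.** There are $n$ states $\mathcal S$ and $m\ge2$ actions $\mathcal A$, and $X=\mathcal S\times\mathcal A$. Fix $\gamma\in(0,1)$ and put $\kappa=\gamma/(1-\gamma)$. An environment is a pair $M=(r,P)$, with mean rewards $r\in\mathbb R^X$ and a substochastic $X\times\mathcal S$ transition matrix $P$. Missing mass represents termination. We call $M$ a *bandit* if $P=0$, and *continuing* if every row of $P$ sums to one.

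Policies are stationary. Let $\Pi_\pi$ be the $\mathcal S\times X$ matrix that averages over $\pi(\cdot|s)$, and let $P_\pi=\Pi_\pi P$. Then
$$Q^\pi=(I-\gamma P\Pi_\pi)^{-1}r,\qquad V^\pi=\Pi_\pi Q^\pi .$$

**Probabilistic model.** An *environment prior* is any probability distribution over $M$.

**Definition 1.** *A family of distributions $(\nu^\pi)$ on $\mathbb R^X$ is coherent if there is one environment prior under which $Q^\pi\sim\nu^\pi$ for every $\pi$ in the family.*

The definition does not involve a likelihood. It is therefore necessary for a joint Bayesian interpretation, however the observations are modelled.

## 4 Coherent Value Priors

**A shared prior.** A bandit with $r\sim\nu$ gives every policy the prior $\nu$. For priors with a density there is no other way.

**Theorem 1.** *Suppose that $Q^\pi$ has the same law $\nu$ for every deterministic policy. Then, almost surely, all these policies have the same action-values. If $\nu$ has a density, then $P=0$ almost surely.*

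This covers every prior mean and every strictly positive definite kernel, as well as non-Gaussian priors.

**Policy-dependent priors.** A natural response is to let the mean and covariance depend on the policy. The scalable variant of CVP uses stochastic policies, and its implied prior variance does depend on them. The next result classifies all coherent choices.

**Theorem 2.** *For an environment prior, the following are equivalent.*

*(i) $Q^\pi$ is a non-degenerate Gaussian vector for every stochastic policy.*

*(ii) The same holds for all stochastic policies in a neighbourhood of one policy.*

*(iii) $P$ is almost surely constant and $r$ is a non-degenerate Gaussian vector.*

Posteriors are also distributions over environments. Hence an agent that remains uncertain about the dynamics cannot have exactly Gaussian, non-degenerate value posteriors for all policies near its current one.

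## 5 Approximate Coherence

We now restrict to continuing environments and let $n\to\infty$ with $m$ and $\gamma$ fixed. For $\sigma_Q>0$, consider
$$\nu_n=\mathcal N\bigl(\mu_Q\mathbf 1,\ \sigma_Q^2(I+\tau_n^2\mathbf 1\mathbf 1^\top)\bigr).$$
The tabular CVP prior has $\tau_n=0$. Positive $\tau_n$ makes the common mean uncertain, with standard deviation $\sigma_Q\tau_n$. Define
$$\mathsf T_n=\inf\ \max_\pi\ \mathrm{TV}\bigl(\mathrm{Law}(Q^\pi),\nu_n\bigr),\qquad \mathsf K_n=\inf\ \max_\pi\ \mathrm{KL}\bigl(\mathrm{Law}(Q^\pi)\,\|\,\nu_n\bigr).$$
The infima range over all priors on continuing environments, and the maxima over deterministic policies.

**Theorem 3.** *Suppose $\beta_n:=nm\tau_n^2\to\beta\in[0,\infty]$, and define $t\ge0$ by*
$$t^2=\frac{\max(m-3,0)}{1+\beta}\cdot\frac{\gamma^2}{(1-\gamma)^2}.$$

*(i) $\limsup\mathsf K_n\le t^2/2$. For $m\le3$, this holds even if transitions must be deterministic.*

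*(ii) If $t>0$, then $\liminf\mathsf T_n>0$.*

*(iii) If $t\ge1$, then $\liminf\mathsf K_n\ge t^2/2-\log t-1/2$.*

Applying Pinsker's inequality and passing to subsequences gives the threshold.

**Corollary 4.** *For the tabular CVP prior, $\mathsf T_n\to0$ if and only if $m\le3$. For $m\ge4$ and general $\tau_n$, we have $\mathsf T_n\to0$ if and only if $n\tau_n^2\to\infty$.*

For example, take $\gamma=0.99$ and $\tau_n=0$. With three actions, $\mathsf K_n\to0$. With four, every limit point of $\mathsf K_n$ lies between $4895$ and $4901$ nats.

**Why three actions.** For $y\in\mathbb R^m$ with average $\bar y$, define its *spread* $g(y)$ by
$$g(y)^2=\frac1m\sum_a(y_a-\bar y)^2 .$$
Suppose every transition leads to state $s$ with probability $p_s$, and that the action-values at $s$ have spread $g_s$. A typical policy then shifts all values by a common amount with variance $\kappa^2\sum_sp_s^2g_s^2$. The shift is best hidden by steering towards states whose actions are nearly tied, with $p_s\propto g_s^{-2}$. It becomes undetectable when $n^{-1}\sum_sg_s^{-2}$ diverges. For a standard Gaussian vector, $mg^2\sim\chi^2_{m-1}$, so
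$$\mathbb E\,g^{-2}=\begin{cases}\infty,&m\le3,\\ m/(m-3),&m\ge4.\end{cases}\tag{1}$$
This is the integral behind the James-Stein estimator in dimension $m-1$. Most of the proof consists of showing that cycles and action-dependent transitions cannot do substantially better.

## 6 Discussion and Limitations

The results do not affect the per-policy guarantees or the experiments of Valdettaro, Li & Faisal. They show that, outside of bandits, the distributions compared by tabular CVP do not come from one probability model. They also identify a small repair: adding any fixed positive constant to the delta kernel gives asymptotic coherence for every $m$. We do not study how this affects conservatism or returns.

Our analysis is tabular. The approximating environments have action-independent transitions, so they establish existence and are not realistic models. The bounds on $\mathsf K_n$ leave a gap of $\log t+1/2$ when $t\ge1$, and for $0<t<1$ our lower bound gives only positivity. For $m\ge4$ the upper bound uses stochastic transitions, and we do not know the optimal constant for deterministic ones.

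Finally, the size of the error depends on the divergence used. Draw $G\sim\nu_n$ and an independent uniform action $a_0$, send every transition to one state $s_0$, and set $r=G-\gamma G(s_0,a_0)\mathbf 1$. Then $Q^\pi=G$ whenever $\pi(s_0)=a_0$, so $\mathsf T_n\le1-1/m$ for every discount.

## References

R. Dadashi, A. Ali Taïga, N. Le Roux, D. Schuurmans, and M. G. Bellemare. The value function polytope in reinforcement learning. *ICML*, 2019.

Y. Engel, S. Mannor, and R. Meir. Reinforcement learning with Gaussian processes. *ICML*, 2005.

M. Fellows, K. Hartikainen, and S. Whiteson. Bayesian Bellman operators. *NeurIPS*, 2021.

M. Fellows, B. Kaplowitz, C. Schroeder de Witt, and S. Whiteson. Bayesian exploration networks. *ICML*, 2024.

B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51, 2008.

C. W. Ho, S. S. Singh, and J. Guo. Bayesian learning for the stochastic shortest path problem. *arXiv:2606.04845*, 2026.

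R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of policy iteration. *Operations Research Letters*, 44, 2016.

W. James and C. Stein. Estimation with quadratic loss. *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1961.

E. Jorge, H. Eriksson, C. Dimitrakakis, D. Basu, and D. Grover. Inferential induction: A novel framework for Bayesian reinforcement learning. *arXiv:2002.03098*, 2020.

A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster, and O. Richardson. Inverting the Bellman equation: From Q-values to world models. *arXiv:2606.21173*, 2026.

T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

F. Valdettaro and A. A. Faisal. Towards offline reinforcement learning with pessimistic value priors. *Epistemic Uncertainty in Artificial Intelligence*, 2024.

F. Valdettaro, Y. Li, and A. A. Faisal. Conservative value priors: A Bayesian path to offline reinforcement learning.

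P. R. van der Vaart, N. Yorke-Smith, and M. T. J. Spaan. Priors matter: Addressing misspecification in Bayesian deep Q-learning. *arXiv:2508.21488*, 2025.

# Supplementary Materials

## A Notation

The following are defined for a fixed environment and a deterministic policy $\pi$. A superscript indicates a different policy.

| Symbol | Meaning |
|---|---|
| $q,\ q_s$ | $Q^\pi$ and its row $Q^\pi(s,\cdot)$. |
| $R_s$ | The range $\max_aq_s(a)-\min_aq_s(a)$. |
| $\pi^{s\to a}$ | $\pi$ with its action at $s$ replaced by $a$. |
| $y_s(a)$ | $V^{\pi^{s\to a}}(s)$. |
| $T_s$ | First time $j\ge1$ at which the state is $s$, or $\infty$. |
| $c(x,s)$ | $\mathbb E\gamma^{T_s}\in[0,\gamma]$, starting from the state-action $x$ and following $\pi$. |
| $\rho(u,s)$ | $m^{-1}\sum_ac((u,a),s)$, viewed as an $n\times n$ matrix. |
| $w_s$ | $n^{-1}\sum_u\rho(u,s)$. |
| $\ell_s$ | $\max_ac((s,a),s)$. |
| $\bar P$ | State transition matrix of the uniform stochastic policy. |
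| $\mathbb E_\pi,\ \mathbb E_s$ | Average over a uniform deterministic policy, or over $\pi(s)$ alone. |

None of $y_s$, $c(\cdot,s)$, $w_s$ and $\ell_s$ depends on $\pi(s)$.

## B Proof of Theorem 1

**Switching one action.**

**Lemma 5.** *For $a=\pi(s)$ and any action $b$,*
$$Q^{\pi^{s\to b}}(x)-Q^\pi(x)=c(x,s)\bigl(y_s(b)-y_s(a)\bigr),\tag{2}$$
$$q_s(b)-q_s(a)=\bigl(1-c((s,b),s)\bigr)\bigl(y_s(b)-y_s(a)\bigr).\tag{3}$$

*Proof.* Started from $x$, the two policies behave identically before $T_s$, which gives (2). For (3), take $x=(s,b)$ and use $y_s(a)=q_s(a)$. ∎

In particular, $y_s$ has range at most $R_s/(1-\gamma)$, and $\|y_s-q_s\|_\infty\le\ell_sR_s/(1-\gamma)$.

**Ranks.** Order the actions at $s$ by $q_s$, breaking ties by a fixed order on $\mathcal A$. Let $k_s\in\{1,\dots,m\}$ be the rank of $\pi(s)$ from below, and put $z_s=(2k_s-m-1)/m$.

**Lemma 6.** *Fix an environment and draw $\pi$ uniformly. The ranks $k_s$ are independent and uniform. If $F:\mathbb R^X\to\mathbb R$ is coordinatewise nondecreasing, then*
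$$2\,\mathbb E_\pi[F(q)z_s]=I_s(F):=\frac1m\sum_b\mathbb E_\pi\bigl|F(Q^\pi)-F(Q^{\pi^{s\to b}})\bigr| .\tag{4}$$
*Consequently, $\sum_sI_s(F)^2\le4\,\mathbb E_\pi F(q)^2$.*

*Proof.* Given the ranks, $q$ is a fixed point of the Bellman operator that uses the $k_s$-th smallest entry of row $s$ as the value of $s$. Order statistics are 1-Lipschitz in the supremum norm, so this operator is a contraction. The ranks therefore determine $q$, and then $\pi$. There are $m^n$ policies and $m^n$ rank vectors, so the correspondence is a bijection.

Let $\epsilon(\pi,b)$ be $1$, $0$ or $-1$ according as $b$ ranks below, equals, or ranks above $\pi(s)$. Then $z_s=m^{-1}\sum_b\epsilon(\pi,b)$. By (3), the involution $(\pi,b)\mapsto(\pi^{s\to b},\pi(s))$ reverses $\epsilon$, including when there is a tie. By (2),
$$\epsilon(\pi,b)\bigl(F(Q^\pi)-F(Q^{\pi^{s\to b}})\bigr)=\bigl|F(Q^\pi)-F(Q^{\pi^{s\to b}})\bigr|.$$
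Averaging proves (4). The last claim is Bessel's inequality, since the $z_s$ are independent, centred and bounded by one. ∎

**Conclusion.** Draw $M$ from the prior and $\pi$ uniformly and independently. By hypothesis, $q$ is independent of $\pi$, so $\mathbb E[z_s\mid q]=0$. Apply (4) to $F(q)=\tanh q(x)$ and average over $M$. The left side vanishes, so almost surely no single switch changes any action-value. Any two policies are connected by single switches, which proves the first claim.

If $\nu$ has a density, there are almost surely no ties. Then (2) and (3) force $c(x,s)=0$ for all $x$ and $s$. Since $c(x,s)\ge\gamma P(s|x)$, we obtain $P=0$. ∎

## C Proof of Theorem 2

Clearly (iii) implies (i), which implies (ii). Assume (ii) around a policy $\pi$. Put $N=\gamma P(I-\gamma P_\pi)^{-1}$, whose entries lie in $[0,\kappa]$. We show that each column $v=Ne_s$ is non-random.

Choose $a$ with $\pi(a|s)>0$ and $b\ne a$. For small $\theta\ge0$, let $Q_\theta$ be the action-values after moving probability $\theta$ from $a$ to $b$ at $s$. Write
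$$\Delta_\theta=Q_\theta(s,b)-Q_\theta(s,a),\qquad\Delta=\Delta_0,\qquad d=v(s,b)-v(s,a).$$
Subtracting the two Bellman equations gives
$$Q_\theta=Q_0+\theta\Delta_\theta v,\qquad \Delta_\theta=\frac{\Delta}{1-\theta d}.\tag{5}$$

**The scalar $d$ is non-random.** For $\theta\kappa<1$, the non-degenerate Gaussians $\Delta_\theta$ and $\Delta$ have the same sign. They therefore have the same ratio of mean to standard deviation, so $\Delta_\theta$ has the law of $\phi_\theta\Delta$ for a constant $\phi_\theta>0$.

For $p\in(-1,0)$, let $\mathbb E_p$ denote expectation under the prior reweighted by $|\Delta|^p/\mathbb E|\Delta|^p$. Comparing $p$-th absolute moments in (5), and using that $d$ is bounded,
$$\log\phi_\theta=\frac1p\log\mathbb E_p(1-\theta d)^{-p}=\theta\,\mathbb E_pd+\frac{\theta^2}2\Bigl[(\mathbb E_pd)^2+(1+p)\mathrm{Var}_p(d)\Bigr]+O(\theta^3).$$
The left side does not depend on $p$, so neither does $(1+p)\mathrm{Var}_p(d)$. This quantity is at most $(1+p)\kappa^2$, and letting $p\downarrow-1$ shows that it is zero. Hence $d$ is almost surely constant.

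**The column $v$ is non-random.** Now $Q_\theta=Q_0+\zeta\Delta v$ with non-random $\zeta=\theta/(1-\theta d)$. Also, $\Delta$ is a fixed linear function of $Q_\theta$. Given $\Delta$, each $Q_\theta(x)$ therefore has non-random variance and affine mean.

That variance is a quadratic in $\zeta$ with leading coefficient $\Delta^2\mathrm{Var}(v(x)\mid\Delta)$. Three values of $\zeta$ show that this coefficient is non-random. It is at most $\kappa^2\Delta^2$, which is arbitrarily small with positive probability, so it vanishes.

Comparing conditional means now shows that $\Delta v(x)$ is affine in $\Delta$. The intercept is zero because $|\Delta v(x)|\le\kappa|\Delta|$. Thus $v(x)$ is constant.

**Recovering the environment.** We have shown that $N$ is non-random. Since $I+\Pi_\pi N=(I-\gamma P_\pi)^{-1}$, the matrix $\gamma P=N(I+\Pi_\pi N)^{-1}$ is non-random too. Finally, $r=(I-\gamma P\Pi_\pi)Q^\pi$ is a fixed invertible linear image of a non-degenerate Gaussian. ∎

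## D Proof of Theorem 3: Upper Bounds

In a continuing environment, an affine change of rewards induces an affine change of all values. From now on we may therefore take $\mu_Q=0$ and $\sigma_Q=1$. Put
$$Y(q)=(nm)^{-1/2}\sum_xq(x).$$
Under $\nu_n$, the variable $Y$ is $\mathcal N(0,1+\beta_n)$. It is independent of the component of $q$ orthogonal to $\mathbf 1$, which is standard Gaussian.

**Stochastic transitions.** Draw $G\sim\nu_n$, with row averages $\bar G_s$ and row spreads $g_s$. Set
$$p_s=\frac{g_s^{-2}}{\sum_ug_u^{-2}},\qquad P(s|x)=p_s,\qquad r(x)=G(x)-\gamma\sum_sp_s\bar G_s .$$
Fix $\pi$ and let $D_s=G(s,\pi(s))-\bar G_s$. Substitution in the Bellman equation gives
$$Q^\pi=G+\kappa\Bigl(\sum_sp_sD_s\Bigr)\mathbf 1 .$$
The shift is a function of the component of $G$ orthogonal to $\mathbf 1$, and it leaves that component unchanged. Given the spreads, the $D_s$ are independent and centred, with variances $g_s^2$. The chain rule for KL gives
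$$\mathrm{KL}(\mathrm{Law}(Q^\pi)\|\nu_n)=\frac{nm\kappa^2}{2(1+\beta_n)}\,\mathbb E\sum_sp_s^2g_s^2=\frac{\kappa^2\,\mathbb Eh_n}{2(1+\beta_n)},$$
where $h_n$ is the harmonic mean of $n$ independent $\chi^2_{m-1}$ variables.

By (1) and the strong law, $h_n\to\max(m-3,0)$. The harmonic mean is at most the arithmetic mean, so $h_n$ is bounded in $L^2$ and the expectations converge. This proves $\limsup\mathsf K_n\le t^2/2$.

**Deterministic transitions for $m\le3$.** It suffices to treat $\tau_n=0$, because adding an independent common Gaussian shift to both laws cannot increase KL.

Let $\mathcal H=\{s:g_s\le n^{-2/5}\}$. If this set is empty, replace it by the single state of smallest spread. Take $p_s\propto g_s^{-2}$ on $\mathcal H$. Put $f(s)=s$ on $\mathcal H$, and draw $f(s)\sim p$ independently elsewhere. Let all actions at $s$ lead to $f(s)$, with rewards $r(s,a)=G(s,a)-\gamma\bar G_{f(s)}$. Then
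$$Q^\pi(s,a)=G(s,a)+\kappa D_{f(s)} .$$

The centred rows are unchanged. Given them, the row averages are independent, so their KL contributions add. After scaling by $\sqrt m$, row average $s$ is a standard Gaussian shifted by $\theta_{f(s)}$, where $\theta_u=\kappa\sqrt mD_u$.

In the fallback case, each row contributes $\frac12(\sum_up_u\theta_u)^2$. Otherwise $\theta_u=O(n^{-2/5})$ on $\mathcal H$. The rows in $\mathcal H$ then contribute $o(1)$ in expectation, since $\mathbb E|\mathcal H|=O(n^{3/5})$. Each other row contributes at most its $\chi^2$ divergence,
$$\sum_{u,u'}p_up_{u'}e^{\theta_u\theta_{u'}}-1=\Bigl(\sum_up_u\theta_u\Bigr)^2+O(n^{-8/5}).$$
The total is therefore at most $m\kappa^2\,\mathbb EW_n+o(1)$, where $W_n=n/\sum_{s\in\mathcal H}g_s^{-2}$.

We have $W_n\le n\min_sg_s^2$. This is uniformly integrable because $\Pr(\chi^2_{m-1}>x)\le e^{-x/2}$ for $m\le3$. For $m=2$, it tends to zero in probability. For $m=3$, each $g_s^2$ is exponential, so the average over $s$ of $g_s^{-2}\mathbb 1\{n^{4/5}\le g_s^{-2}\le n\}$ has mean of order $\log n$ and bounded variance. By Chebyshev's inequality, $W_n\to0$ in probability here too. Hence $\mathbb EW_n\to0$ in both cases. ∎

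## E Proof of Theorem 3: Lower Bounds

**Setup.** Here $m\ge4$ and $\beta<\infty$. For each $n$, draw $M$ from a prior on continuing environments, and draw $\pi$ uniformly and independently. Let $\lambda_n$ be the law of $(\pi,q)$. Let $\lambda_n^*$ and $\lambda_n^0$ be the products of the uniform law with $\nu_n$ and with $\mathcal N(0,I)$, respectively.

The TV and KL between $\lambda_n$ and $\lambda_n^*$ are averages over policies, so they are at most the corresponding maxima. We work along a subsequence satisfying one of
$$\text{(T)}\ \ \mathrm{TV}(\lambda_n,\lambda_n^*)\to0,\qquad\qquad\text{(K)}\ \ \sup_n\mathrm{KL}(\lambda_n\|\lambda_n^*)<\infty .$$
It suffices to show that (T) is impossible and that (K) implies the bound in (iii).

We use the entropy inequality
$$\mathbb E_\lambda f\le\mathrm{KL}(\lambda\|\lambda')+\log\mathbb E_{\lambda'}e^f .\tag{6}$$
Applied to multiples of indicators, it shows that vanishing probabilities transfer across a bounded KL. Also, $\mathrm{KL}(\lambda_n^*\|\lambda_n^0)\le\beta_n/2$. Under either assumption, therefore:

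> (C) Events whose $\lambda_n^0$-probability tends to zero have $\lambda_n$-probability tending to zero.

In particular, laws of large numbers for the rows transfer to $\lambda_n$. For a uniformly random state $s$, the row $q_s$ converges in law to $\mathcal N(0,I_m)$. From (6) we also get, for $0\le\theta<1/2$,
$$\mathrm{KL}(\lambda_n\|\lambda_n^*)\ge\frac{\theta\,\mathbb EY^2}{1+\beta_n}+\frac12\log(1-2\theta).\tag{7}$$

For $L\ge1$, let $F$ be $Y$ clipped to $[-2L,2L]$, and write $I_s=I_s(F)$. There is $\Lambda<\infty$, independent of $L$, with $\limsup\mathbb EF^2\le\Lambda$. This is immediate under (T), and it follows from (7) under (K). Hence $\limsup\Pr(|Y|>L)\le\Lambda/L^2$.

By (2), switching to $b$ at $s$ changes $Y$ by $\sqrt{nm}\,w_s\bigl(y_s(b)-y_s(\pi(s))\bigr)$. By (3), some $b$ has $|y_s(b)-y_s(\pi(s))|\ge R_s/2$. As $m\ge4$,
$$mI_s\ge\mathbb E_\pi\bigl[\mathbb 1\{|Y|\le L\}\min(L,\sqrt n\,w_sR_s)\bigr].\tag{8}$$

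Starting from $x$, the expected discounted number of visits to $s$ at positive times is $c(x,s)/\bigl(1-c((s,\pi(s)),s)\bigr)$. These numbers sum to $\kappa$, so
$$\gamma\le\sum_sw_s\le\kappa\le\sum_s\frac{w_s}{1-\ell_s}.\tag{9}$$
We also have the entrywise bounds
$$\rho\le\sum_{j\ge1}\gamma^j\bar PP_\pi^{j-1},\qquad P_\pi\le m\bar P .\tag{10}$$

**Visits cannot concentrate on few states.** The next lemma is where $m\ge4$ is essential.

**Lemma 7.** *Assume (T) or (K). For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $B_n\subseteq\mathcal S$ are sets depending on $(M,\pi)$ and $\limsup\mathbb E|B_n|/n\le\eta$, then $\limsup\mathbb E\sum_{s\in B_n}w_s\le\varepsilon$.*

*Proof.* Fix an integer $H$ and put
$$\omega_s=\frac1n\sum_u\sum_{j=1}^Hm^j\bar P^j(u,s),\qquad\hat w_s=\min(w_s,\omega_s).$$
The $\omega_s$ do not depend on $\pi$, and their sum is at most $C_H=Hm^H$. By (10), $\sum_s(w_s-\hat w_s)\le\kappa\gamma^H$.

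Let $\alpha(\delta)=\mathbb E[R^{-2}\mathbb 1\{R<\delta\}]$, where $R$ is the range of a standard Gaussian vector in $\mathbb R^m$. Since $R\ge g$, equation (1) gives $\alpha(\delta)\to0$ as $\delta\to0$. By (C), the event
$$\Gamma=\Bigl\{\frac1n\sum_sR_s^{-2}\mathbb 1\{R_s<\delta\}\le2\alpha(\delta)\Bigr\}$$
has probability tending to one. The event $\Gamma^c\cup\{|Y|>L\}$ therefore contributes at most $\kappa\Lambda/L^2+o(1)$ to the sum. Outside this event, we split the states into two classes.

First consider states with $\sqrt nw_sR_s>L$. By (8) and Lemma 6,
$$\Pr\nolimits_\pi\bigl(|Y|\le L,\ \sqrt nw_sR_s>L\bigr)\le\frac{mI_s}{L}\le\frac{2m(\mathbb E_\pi F^2)^{1/2}}{L} .$$
Multiplying by $\omega_s$ and summing, their expected $\hat w$-mass is at most $2mC_H\sqrt\Lambda/L+o(1)$.

For the remaining states, let $E_s$ be the event that $s\in B_n$, $\Gamma$ holds, $|Y|\le L$ and $\sqrt nw_sR_s\le L$. Put $b_s=\mathbb E_\pi[R_s^{-2}\mathbb 1_{E_s}]$. Hölder's inequality and (8) give
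$$\mathbb E_\pi[\hat w_s\mathbb 1_{E_s}]\le\bigl(\mathbb E_\pi[\hat w_sR_s\mathbb 1_{E_s}]\bigr)^{2/3}\bigl(\mathbb E_\pi[\hat w_sR_s^{-2}\mathbb 1_{E_s}]\bigr)^{1/3}\le\Bigl(m^2I_s^2\cdot\omega_s\cdot\frac{b_s}n\Bigr)^{1/3}.$$
The definition of $\Gamma$ gives $\mathbb E\sum_sb_s/n\le2\alpha(\delta)+\delta^{-2}\mathbb E|B_n|/n$. Sum over $s$, average over $M$, and apply Hölder's inequality to the three factors. With Lemma 6 and the earlier contributions, this yields
$$\limsup\mathbb E\sum_{s\in B_n}w_s\le\kappa\gamma^H+\frac{\kappa\Lambda}{L^2}+\frac{2mC_H\sqrt\Lambda}L+\Bigl(4m^2\Lambda C_H\bigl(2\alpha(\delta)+\eta\delta^{-2}\bigr)\Bigr)^{1/3}.$$
Choose $H$, $L$, $\delta$ and $\eta$, in that order. ∎

**Proof of (ii).** Assume (T). Let
$$B_n=\{s:R_s<\delta\text{ or }w_s>1/(n\delta)\}.$$
By (9), $\limsup\mathbb E|B_n|/n\le\Pr(R<\delta)+\kappa\delta$. Choose $\delta$ so that Lemma 7 applies with $\varepsilon=\gamma/4$, and choose $L\ge1$ with $\kappa\Lambda/L^2\le\gamma/4$.

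For $s\notin B_n$, we have $\min(L,\sqrt nw_sR_s)\ge\delta\sqrt nw_s$. Put $Z=n^{-1/2}\sum_sz_s$. Equations (4), (8) and (9) give
$$\mathbb E[FZ]=\frac1{2\sqrt n}\,\mathbb E\sum_sI_s\ge\frac{\delta\gamma}{4m}-o(1).$$
Under $\lambda_n^*$, the $z_s$ are independent and centred given $q$, so $FZ$ has mean zero. Under both laws, its second moment is at most $4L^2$. By Cauchy-Schwarz, the two means differ by at most $4L\sqrt{\mathrm{TV}(\lambda_n,\lambda_n^*)}\to0$. This is a contradiction. ∎

For the rest of the appendix, assume (K).

**Short cycles are rare.** Under $\lambda_n^0$, the variables $z_s\tanh\bar q_s$ are independent, centred and bounded. By (C), the $\lambda_n$-expectation of their average tends to zero. Apply (4) to $\tanh\bar q_s$ and use (2). For a uniform state $s$, tightness of $\bar q_s$ then gives
$$\rho(s,s)\max_b\bigl|y_s(b)-y_s(\pi(s))\bigr|\to0\quad\text{in probability}.$$
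The maximum is at least $R_s/2$, whose limit law has no atom at zero. Hence $\rho(s,s)\to0$ in probability, and
$$\mathbb E\operatorname{tr}\rho=o(n),\qquad\ell_s\to0\text{ in probability},\qquad y_s\Rightarrow\mathcal N(0,I_m).\tag{11}$$

We next show by induction that $\mathbb E\operatorname{tr}\bar P^j=o(n)$ for every $j\ge1$. The trace is the total weight of closed walks of length $j$. If $s_0,\dots,s_{j-1}$ are distinct, the weight of their walk equals
$$\mathbb E_\pi\bigl[\bar P(s_0,s_1)P_\pi(s_1,s_2)\cdots P_\pi(s_{j-1},s_0)\bigr].$$
Such walks are first returns, so their total weight is at most $\gamma^{-j}\mathbb E_\pi\operatorname{tr}\rho$. Walks that repeat a state at two given positions, $i<j$ steps apart, have total weight $\sum_u\bar P^i(u,u)\bar P^{j-i}(u,u)\le\operatorname{tr}\bar P^i$. There are fewer than $j^2$ pairs of positions, which completes the induction.

By (10), $\operatorname{tr}\rho^2\le\sum_{i,j\ge1}\gamma^{i+j}\min\bigl(n,\ m^{i+j}\operatorname{tr}\bar P^{i+j}\bigr)$. Dominated convergence gives $\mathbb E\operatorname{tr}\rho^2=o(n)$.

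We need the weighted version
$$\mathbb E\sum_sR_s^2\,(\rho^2)(s,s)=o(n).\tag{12}$$
Since $\log(d\lambda_n^*/d\lambda_n^0)\le Y^2/2$, assumption (K) and (7) show that $\mathrm{KL}(\lambda_n\|\lambda_n^0)$ is bounded. By (6),
$$\limsup\frac1n\,\mathbb E\sum_sR_s^2\,\mathbb 1\{R_s>J\}\le8\log\mathbb E\exp\bigl(R^2\,\mathbb 1\{R>J\}/8\bigr).$$
The right side tends to zero as $J\to\infty$, because $R^2$ is at most twice a $\chi^2_m$ variable. As $(\rho^2)(s,s)\le\kappa$, splitting the sum at $R_s=J$ proves (12).

**A James-Stein statistic.** For $0<\delta<1$, define the bounded Lipschitz map
$$\psi(y)=\frac{y-\bar y\mathbf 1}{\max(g(y)^2,\delta^2)} .$$
Let $U_s$ be coordinate $\pi(s)$ of $\psi(y_s)$, and let $U=n^{-1/2}\sum_sU_s$. Since $y_s$ does not depend on $\pi(s)$,
$$\mathbb E_sU_s=0,\qquad\mathbb E_sU_s^2\le\min\bigl(g(y_s)^{-2},\delta^{-2}\bigr).$$
We claim that
$$\limsup\mathbb EU^2\le\frac m{m-3}.\tag{13}$$
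The diagonal terms satisfy this bound by (1) and (11). For $s\ne u$, the operators $\mathbb E_s$ and $\mathbb E_u$ are commuting orthogonal projections, so
$$\mathbb E[U_sU_u]=\mathbb E\bigl[(U_s-\mathbb E_uU_s)(U_u-\mathbb E_sU_u)\bigr].$$

To bound the factors, write $y_s(a)=Q^{\pi'}(s,a)$ with $\pi'=\pi^{s\to a}$. By Lemma 5, a switch at $u$ changes this value by at most
$$c^{\pi'}((s,a),u)\,\frac{R_u^{\pi'}}{1-\gamma}.$$
The same lemma gives $R_u^{\pi'}\le R_u+R_s/(1-\gamma)$. Splitting according to whether $u$ is reached before the first return to $s$,
$$c^{\pi'}((s,a),u)\le c((s,a),u)+\gamma\,c^{\pi'}((s,a),u).$$
Thus $c^{\pi'}((s,a),u)\le m\rho(s,u)/(1-\gamma)$. It follows that
$$|U_s-\mathbb E_uU_s|\le C\rho(s,u)(R_s+R_u),$$
where $C$ depends only on $m$, $\gamma$ and $\delta$. By (12),
$$\sum_{s\ne u}\bigl|\mathbb E[U_sU_u]\bigr|\le4C^2\,\mathbb E\sum_sR_s^2\,(\rho^2)(s,s)=o(n),$$
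which proves (13).

**Proof of (iii).** By (2), $Y$ equals $\sqrt{nm}\,w_s\,y_s(\pi(s))$ plus a term that does not depend on $\pi(s)$. Averaging $YU_s$ over $\pi(s)$ and summing gives the exact identity
$$\mathbb E[YU]=\sqrt m\ \mathbb E\sum_sw_s\min\bigl(1,\ g(y_s)^2/\delta^2\bigr).$$

Let $B_n=\{s:g(y_s)<\delta\text{ or }\ell_s>\delta\}$. Fix $\varepsilon>0$. By (11), Lemma 7 applies to $B_n$ for all sufficiently small $\delta$. By (9),
$$\sum_{s\notin B_n}w_s\ge(1-\delta)\Bigl(\kappa-\frac1{1-\gamma}\sum_{s\in B_n}w_s\Bigr),$$
and therefore
$$\liminf\mathbb E[YU]\ge\sqrt m\,(1-\delta)\Bigl(\kappa-\frac{\varepsilon}{1-\gamma}\Bigr).$$
Apply Cauchy-Schwarz with (13), and let $\delta\to0$ and then $\varepsilon\to0$. We obtain
$$\liminf\mathbb EY^2\ge(m-3)\kappa^2=(1+\beta)\,t^2 .$$
For $t\ge1$, take $\theta=(1-t^{-2})/2$ in (7). This gives
$$\liminf\mathrm{KL}(\lambda_n\|\lambda_n^*)\ge\frac{t^2}2-\log t-\frac12 ,$$
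which completes the proof of Theorem 3. ∎
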